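\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\LARGE When Restricted Bayesian Estimation Is a Projection}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
\emph{A Bayes estimate restricted to a model can sometimes be found by
projecting the unrestricted Bayes estimate onto the model. Frigyik,
Srivastava and Gupta saw this in an example and conjectured that it
holds under general conditions. The exact conditions are determined
here. Assuming only continuity, and in any dimension, the unrestricted
estimate determines all restricted estimates if and only if the loss is
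the Bregman divergence of a homogeneous functional on a cross-section
of a convex cone. The method also shows how far a posterior can be
compressed under other losses: if $k$ continuous numbers determine all
restricted estimates, then the loss has rank at most $k+1$, and this
bound is attained. For probability distributions, projection and data
processing together characterize the $\alpha$-divergences, with no
assumption of smoothness or of a sum form.}

\section{Overview}
Bayesian estimation is often done in two stages. The posterior is first
reduced to its best point estimate, and that estimate is then
approximated within a simpler family. Projective model choice and
sparse posterior summaries work this way \cite{GR,HC}. The procedure is
attractive because the posterior can be discarded before the family is
chosen.

In their paper on functional Bregman divergence, Frigyik, Srivastava
and Gupta \cite{FSG} estimated a scaled uniform distribution under
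total squared error. They found that the two-stage answer equals the
Bayes estimate restricted to uniform distributions, and they conjectured
that this agreement persists under some more general conditions. For
Bregman divergences it does, by the bias--variance identity (see
\cite{TN} for a functional version). It is also known for the
$\alpha$-divergences \cite{ZR}, which are in general not Bregman
divergences of probability distributions. What is missing is a
description of all losses for which it holds.

The difficulty is that the hypothesis is ordinal. It says that two
functions rank the candidates alike, and it gives neither an equation
between them nor a formula for the estimate. We show that it forces a
linear structure all the same. The main tool is a rigidity lemma for
continuous functions. The same lemma gives the smallest number of
continuous statistics of the posterior from which every restricted
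estimate can be recovered.

Section~\ref{sec:def} defines the projection property and the class of
losses that will turn out to have it, and compares them with earlier
work. Section~\ref{sec:main} states the two main theorems.
Section~\ref{sec:dist} treats probability distributions and returns to
the uniform example. Appendix~A lists the standard results we use,
Appendix~B proves two lemmas, and Appendix~C proves the theorems.

\section{Restricted Bayes Estimates}\label{sec:def}
Let $\A$ be any set with at least two elements, for instance a set of
vectors, functions or distributions. A \emph{loss} is a function
$L:\A\times\A\to[0,\infty)$ with $L(f,g)=0$ exactly when $f=g$. A
\emph{posterior} $P$ is a finitely supported probability on $\A$, and
its \emph{risk} is $R_P(g)=E_P[L(F,g)]$. Using only finitely supported
posteriors makes the necessary conditions below stronger. A function
of $P$ is called \emph{continuous} if it is continuous on the simplex
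of posteriors carried by each finite subset of $\A$.

\begin{definition}[Projection Property]
A loss has the projection property if each $R_P$ has a minimizer $T(P)$
and, for every $\M\subset\A$,
\begin{equation}\label{eq:proj}
\argmin_{g\in\M}R_P(g)=\argmin_{g\in\M}L(T(P),g).
\end{equation}
\end{definition}

Two functions have the same minimizers on every $\M$ exactly when they
order $\A$ in the same way, as one sees from two-point sets.

\begin{definition}[Conical Bregman Divergence]
Let $K$ be a convex cone in a real vector space, with $0\notin K$. Let
$\phi:K\to\R$ be convex and positively homogeneous of degree one.
Suppose that for each $y\in K$ a linear functional $\delta\phi[y;\cdot]$
gives the one-sided derivatives of $\phi$ at $y$ in the directions
$x-y$, $x\in K$. A loss $L$ is a conical Bregman divergence if
\[
L(f,g)=\phi[\xi(f)]-\phi[\xi(g)]-\delta\phi[\xi(g);\xi(f)-\xi(g)]
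\]
for some such $\phi$ and some $\xi:\A\to K$ that induces a bijection
from $\A$ onto the rays of $K$.
\end{definition}

\subsection{Examples}
\subsubsection{Weighted Functional Bregman Divergences}
Let $d_\psi$ be a functional Bregman divergence \cite{FSG} on a convex
set $\A$, and let $\omega>0$ be a weight. Take
$K=\{(tf,t):t>0,\ f\in\A\}$, $\phi[tf,t]=t\psi[f]$ and
$\xi(f)=\omega(f)(f,1)$. Then $L(f,g)=\omega(f)\,d_\psi[f,g]$.

\subsubsection{Squared Hellinger Distance}
Let $\A$ be the probability densities with respect to $\nu$, and let
$K$ be the nonzero nonnegative functions in $L^2(\nu)$. Take
$\phi[x]=\|x\|_2$ and $\xi(f)=\sqrt f$. Then
$L(f,g)=1-\int\sqrt{fg}\,d\nu$.

\subsection{Relationship to Earlier Characterizations}
Homogeneous generators are familiar from scoring rules \cite{HB}, and
weighted Bregman divergences in transformed coordinates are the
conformal divergences of Nock, Nielsen and Amari \cite{NNA}. Our
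contribution is the proof that this form is necessary.

Earlier converses begin with a formula. Savage \cite{Savage} and
Banerjee, Guo and Wang \cite{BGW} assume that the Bayes estimate is the
mean. In \cite{NNA} it is assumed to be a weighted quasi-arithmetic
mean, for a twice differentiable loss on $\R^d$. Heskes \cite{Heskes}
assumes an exact additive decomposition into noise, bias and variance
on a subset of $\R^d$, and obtains Bregman divergences up to a change
of variables. He notes that the $\alpha$-divergences with $0<\alpha<1$
lack this decomposition on the simplex. Plummer \cite{Plummer} observes
that for some losses the Bayes action determines the regret of every
other action, while for quantile loss it generally does not.

\section{What the Restricted Estimates Require}\label{sec:main}
\subsection{Sufficient Summaries}
A \emph{sufficient summary} of dimension $k$ is a continuous map
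$P\mapsto S(P)\in\R^k$ such that $S(P)=S(Q)$ implies that $R_P$ and
$R_Q$ have the same minimizers on every $\M\subset\A$. The map may be
nonlinear, and nothing is assumed about how the estimates are computed
from it. The \emph{rank} of $L$ is the dimension of the span of the
functions $L(f,\cdot)$, $f\in\A$, modulo constants.

\begin{theorem}[Smallest Sufficient Summary]\label{thm:rank}
Let $\A$ be an interval, or a Hausdorff space in which any two points
lie on a simple closed curve. Let each $L(f,\cdot)$ be continuous, and
let $r\le\infty$ be the rank of $L$. Then every sufficient summary has
dimension at least $r-1$. If $r$ is finite there is one of dimension
$r$, and if also no risk is constant there is one of dimension $r-1$.
\end{theorem}

The theorem covers all connected manifolds and all convex subsets of
normed spaces. Bayes estimates need not exist or be unique. It is an
analogue for losses of the Koopman--Pitman--Darmois theorem
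\cite{Koopman}: a fixed number of statistics suffices only when a fixed
number of expectations does.

The upper bounds are elementary, and low rank has been used in this way
before \cite{RA,Gopalan}. Lower bounds on related dimensions are known
for reports that arise from convex surrogates or identification
functions \cite{RA,FK}. Theorem~\ref{thm:rank} requires only continuity.

For example, the loss $(f-g)^4$ on $\R$ needs exactly three numbers.
Symmetrized relative entropy on $n$ letters has rank $2n-1$, so it needs
$2n-2$ numbers, twice the dimension of the estimate. A continuous
location loss $\rho(g-f)$ on $\R$ has finite rank only if $\rho$ is an
exponential polynomial \cite{AK}. Absolute, Huber and truncated losses
therefore have no sufficient summary of any finite dimension.

\subsection{Losses with the Projection Property}
Now let $\A$ be an arbitrary set. Call $L$ \emph{regular} if minimizers
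$T(P)$ of the risks can be chosen so that $L(h,T(P))$ and $L(T(P),h)$
are continuous in $P$ for each $h\in\A$. The divergences of \cite{FSG}
are regular. So is any continuous loss with unique Bayes estimates on a
compact metric space.

In \cite{FSG} the posterior is carried by the model $\M$ itself. To
cover that form of the conjecture, call $L$ \emph{responsive} if
$T((1-t)\delta_f+tQ)=f$ with $t>0$ implies $T(Q)=f$. This holds, for
instance, when $\A$ is open and convex and each $L(f,\cdot)$ is strictly
convex and differentiable.

\begin{theorem}[Characterization of the Projection Property]\label{thm:proj}
For a regular loss the following are equivalent.
\begin{enumerate}
\item[(a)] The unrestricted estimate determines the restricted ones:
if $T(P)=T(Q)$, then $R_P$ and $R_Q$ have the same minimizers on every $\M$.
\item[(b)] $L$ has the projection property.
\item[(c)] $L$ is responsive, and \eqref{eq:proj} holds whenever $P(\M)=1$.
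\item[(d)] For each $P$ there is $c(P)>0$ such that
\begin{equation}\label{eq:ident}
R_P(g)=c(P)\,L(T(P),g)+R_P(T(P))\qquad\text{for all }g\in\A.
\end{equation}
\item[(e)] $L$ is a conical Bregman divergence.
\end{enumerate}
In that case $T(P)$ is a normalized mean: $E_P[\xi(F)]=c(P)\,\xi(T(P))$.
\end{theorem}

Thus, if any rule recovers the restricted estimates from $T(P)$,
projection does. The vector space, the convex functional and its
derivative are all constructed from the loss.

Neither side condition can be omitted.

\subsubsection{Regularity}
On $[0,1]$ let $L(f,g)=(f-g)^2$ for $f>0$, and $L(0,g)=g^2+g$. Each risk
is $(g-m)^2$ plus a constant, with $-\frac12\le m\le1$, and
$T=\max(m,0)$. Condition (b) holds, but (d) fails for $-\frac12<m\le0$.

\subsubsection{Responsiveness}
On $\R$ the loss $|f-g|+(f-g)^2$ is regular. Suppose $P(\M)=1$. If
$T(P)$ is an atom of $P$, then \eqref{eq:proj} is trivial. Otherwise
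$T(P)$ lies between two consecutive atoms. Both sides of
\eqref{eq:proj} then lie in the interval they bound, where $R_P(g)$ is
$(g-T(P))^2$ plus a constant, so \eqref{eq:proj} holds again. But the
rank is infinite, so (a) fails by Theorem~\ref{thm:rank}.

\section{Estimation of Distributions}\label{sec:dist}
Let $\Delta_n$ be the set of strictly positive probability vectors on
$n$ letters. Losses $L_n$ on $\Delta_n$, $n\ge2$, satisfy \emph{data
processing} if $L_n(Nf,Ng)\le L_m(f,g)$ for every stochastic matrix $N$
that maps $\Delta_m$ into $\Delta_n$. The $\alpha$-divergences are
\[
D_\alpha(f,g)=\frac{1-\sum_i f_i^\alpha g_i^{1-\alpha}}{\alpha(1-\alpha)},
\qquad \alpha\in\R,
\]
with the limits $D_1(f,g)=D_0(g,f)=\sum_i f_i\ln(f_i/g_i)$.

\begin{theorem}[Projection and Data Processing]\label{thm:alpha}
Continuous losses $L_n$, $n\ge2$, satisfy data processing and all have
the projection property if and only if there are $c>0$ and
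$\alpha\in\R$ with $L_n=cD_\alpha$ for every $n$.
\end{theorem}

In particular, squared Hellinger distance is the only symmetric such
loss, up to scale.

The Bayes estimates for $D_\alpha$ are known \cite{ZR,CG}, and the new
part is the necessity. Amari \cite{Amari} characterized the
$\alpha$-divergences of positive measures as the $f$-divergences that
are decomposable Bregman divergences in suitable coordinates. Jiao,
Courtade, No, Venkat and Weissman \cite{Jiao} removed decomposability
for ordinary Bregman divergences on at least three letters, where data
processing leaves only relative entropy. Theorem~\ref{thm:alpha} assumes
neither a Bregman form nor an $f$-divergence form.

\subsection{Case Study: The Scaled Uniform under Hellinger Loss}
Take $n$ samples from the uniform distribution on $[0,a]$, with maximum
$X$. As in \cite{FSG}, use the posterior density $nX^na^{-n-1}$ for
$a\ge X$. For Hellinger loss, \eqref{eq:ident} extends to this posterior
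by Fubini's theorem. The unrestricted estimate is proportional to
$(E[\sqrt F\,])^2$, which gives
\[
g^*(x)=\frac{2n\,X^{2n}}{(2n+1)\max(x,X)^{2n+1}},\qquad x\ge0 .
\]
The best uniform estimate is its projection. Maximizing
$b^{-1/2}\int_0^b\sqrt{g^*}\,dx$ gives the uniform distribution on $[0,b]$ with
\[
b=\left(\frac{4n}{2n+1}\right)^{2/(2n-1)}X .
\]
The same $g^*$ yields the Bayes estimate in any other family, without
further use of the posterior.

\section{Further Discussion and Open Questions}
The theorems allow arbitrary sets $\M$, but a much smaller class is
often equivalent. Suppose $\A=\R^d$ with $d\ge2$, and each $L(f,\cdot)$
is strictly convex and continuously differentiable. Two risks with the
same minimizers on all closed half-spaces have the same global minimizer
and parallel gradients. Their level surfaces are connected, so the two
risks order $\A$ alike. For such losses, both theorems of
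Section~\ref{sec:main} hold with a single linear inequality as the only
kind of restriction in the definition of sufficiency and in (a) and (b).
We do not know the corresponding statement for nonconvex losses.

Two other questions remain. One is to classify the losses that satisfy
\eqref{eq:proj} for $P(\M)=1$ without being responsive. The other is
whether a summary that gives nearly optimal restricted estimates forces
the loss to be close to one of low rank.

\section*{Appendix A: Standard Results from Topology}
\noindent\textbf{Borsuk--Ulam theorem} \cite{Hatcher}. A continuous map
from the $k$-sphere to $\R^k$ takes equal values at some pair of
antipodal points.

\noindent\textbf{Invariance of domain} \cite{Hatcher}. A continuous
injection from a nonempty open subset of $\R^n$ into $\R^m$ requires
$m\ge n$, and it is an open map if $m=n$.

\noindent\textbf{Generic continuity} \cite{Fort}. A real-valued lower
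semicontinuous function on an open subset of $\R^m$ is continuous at
all points outside a meager set.

\section*{Appendix B: Two Lemmas}
Let $X$ be a topological space, let $\gamma:X\to\R^m$ be continuous, and
put $u_p=\langle p,\gamma\rangle$ for $p\in\R^m$. Say that $u_p$
\emph{crosses the level $c$ twice} if there are paths
$\sigma_1,\sigma_2:[0,1]\to X$ such that $\gamma\sigma_1$ and
$\gamma\sigma_2$ have disjoint images and
$u_p(\sigma_i(0))<c<u_p(\sigma_i(1))$ for $i=1,2$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $S$ be a continuous map into $\R^k$ from a neighborhood of $p_0$ in
the closed probability simplex. Suppose that $u_p$ and $u_{p'}$ order
$X$ alike whenever $S(p)=S(p')$. Let $B\subset X$ be finite and
nonempty, and suppose that $u_{p_0}$ crosses twice every level in
$[\min_Bu_{p_0},\max_Bu_{p_0}]$. Then $\gamma(B)$ lies in an affine
subspace of dimension at most $k+1$.
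\end{lemma}

The Borsuk--Ulam step below is standard in the theory of nonlinear
widths \cite{DHM}. The remaining steps are a nondifferentiable
counterpart of Bertini's theorem on linear systems whose generic member
is composite.

\begin{proof}
By compactness, finitely many pairs of paths serve for all levels in
some compact interval $J$ whose interior contains $u_{p_0}(B)$. For $p$
near $p_0$ the same paths serve, and $u_p(B)\subset J$. Let $O$ be a
nonempty open set of such $p\in\R^m$ with positive entries and with
$p/\sum_ip_i$ interior to the domain of $S$. Define
\[
C(p)=\{q:\ |q|\le1,\ |u_q(a)-u_q(b)|\le|u_p(a)-u_p(b)|\text{ for all }a,b\in X\},
\]
and let $\Lambda(p)$ be the span of $C(p)$.

\smallskip\noindent\textbf{1. For $p\in O$, $\Lambda(p)$ has codimension
at most $k$.}
Rescaling $p$ does not change $\Lambda(p)$, so assume $\sum_ip_i=1$. Let
$H=\{q:\sum_iq_i=0\}$. In any $(k+1)$-dimensional subspace of $H$, the
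Borsuk--Ulam theorem gives a small $q\ne0$ with $S(p+q)=S(p-q)$. The
increments of $u_p+u_q$ and $u_p-u_q$ between any two points then have
the same sign, so $q\in C(p)$. Hence $\Lambda(p)\cap H$ has codimension
at most $k$ in $H$. Also $p\in\Lambda(p)\setminus H$, which proves the claim.

\smallskip\noindent\textbf{2. Choice of $p$.}
The map $C$ has closed graph and values in the unit ball. Therefore
$p\mapsto\operatorname{dist}(q,C(p))$ is lower semicontinuous, and it is
$1$-Lipschitz in $q$. Apply generic continuity for all rational $q$.
Discard also the hyperplanes orthogonal to the nonzero vectors
$\gamma\sigma(s)-\gamma\sigma(t)$, where $s,t$ are rational and $\sigma$
is one of our paths. By Baire's theorem some $p\in O$ remains, and it has
two properties:
\begin{enumerate}
\item[(i)] if $p_n\to p$ and $q\in C(p)$, there are $q_n\in C(p_n)$ with $q_n\to q$;
\item[(ii)] if $u_p\sigma$ is constant on an interval, so is $\gamma\sigma$.
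\end{enumerate}
Write $u=u_p$ and fix $q\in C(p)$. Then $u_q=h\circ u$ for some
$1$-Lipschitz $h:\R\to\R$. We show that $h$ is affine on $J$.

\smallskip\noindent\textbf{3. Ties are eigenvectors.}
Call $d=\gamma(a)-\gamma(b)$ a \emph{tie at level $c$} if $u(a)=u(b)=c$,
and let $Z\subset\R^m$ be the span of all ties. Fix a coordinate $i$. By
(i) there are $q_n\in C(p+e_i/n)$ with $q_n\to q$. Thus
$u_{q_n}=h_n\circ(u+\gamma_i/n)$ for $1$-Lipschitz functions $h_n$, and
$h_n\to h$ pointwise on $u(X)\supset J$. Put
\[
G_n(c;r,s)=n\,[h_n(c+r/n)-h_n(c+s/n)].
\]
This is bounded by $|r-s|$ and is $1$-Lipschitz in each of $r$ and $s$.
For a tie at level $c$,
\begin{equation}\label{eq:tie}
\langle nq_n,d\rangle=G_n(c;\gamma_i(a),\gamma_i(b)).
\end{equation}
So the functionals $\langle nq_n,\cdot\rangle$ are bounded on a basis of
$Z$. Pass to a subsequence along which they converge on $Z$ to a linear
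functional $\psi_i$.

For $c_1<c_2$ in $J$,
\[
\int_{c_1}^{c_2}G_n(c;r,s)\,dc
=\int_s^r[h_n(c_2+\tau/n)-h_n(c_1+\tau/n)]\,d\tau
\longrightarrow(r-s)\int_{c_1}^{c_2}h'(c)\,dc .
\]
The $G_n$ are uniformly bounded, so this convergence holds with any
measurable subset of $J$ in place of $[c_1,c_2]$. Fatou's lemma gives,
for almost every $c\in J$,
\[
\liminf_nG_n(c;r,s)\le(r-s)h'(c)\le\limsup_nG_n(c;r,s).
\]
One null set serves for all rational $r,s$, and hence for all real $r,s$
by the Lipschitz bound. At a tie the limit exists by \eqref{eq:tie}, so
$\psi_i(d)=h'(c)d_i$.

Do this for each $i$, and extend $(\psi_1,\dots,\psi_m)$ to a linear map
$\Psi$ of $\R^m$. For almost every $c\in J$,
\begin{equation}\label{eq:eigen}
\Psi d=h'(c)\,d\qquad\text{for every tie $d$ at level $c$.}
\end{equation}

\smallskip\noindent\textbf{4. The eigenvalue is constant.}
Let $c$ be interior to $J$, and let $\sigma$ be one of the two paths
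crossing it. Put $t_+=\inf\{t:u\sigma(t)>c\}$ and
$t_-=\sup\{t\le t_+:u\sigma(t)<c\}$. On $[t_-,t_+]$ we have $u\sigma=c$,
so $\gamma\sigma$ is constant there by (ii). On every neighborhood of
$[t_-,t_+]$, the function $u\sigma$ takes all values near $c$.

Apply this to both paths. We obtain a vector $d\ne0$ such that any ball
around $d$ contains a tie at every level close enough to $c$. The map
$\Psi$ has finitely many eigenspaces, which are closed and meet only at
$0$. A small ball around $d$ therefore excludes $0$ and meets at most one
of them. By \eqref{eq:eigen}, $h'$ is almost everywhere constant near $c$.
Hence $h$ is affine on $J$.

\smallskip
The linear map that sends $q$ to $u_q|_B$ modulo constants thus has rank
at most one on $\Lambda(p)$. By Step 1 its rank on $\R^m$ is at most
$k+1$. This rank is the affine dimension of $\gamma(B)$.
\end{proof}

A \emph{splitting} is a map $N:\Delta_m\to\Delta_n$ of the form
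$(Nf)_j=r_jf_{i(j)}$, where $r_j>0$ and $\sum_{i(j)=i}r_j=1$ for every
$i$. Permutations are included. These are the congruent embeddings of
Chentsov \cite{Chentsov}. The next argument is of the kind used in
axiomatizations of entropy.

\begin{lemma}[Splitting]\label{lem:split}
Let $\Omega_n:\Delta_n\to\R$ be given for all $n\ge n_0\ge2$. If
$\Omega_n\circ N-\Omega_m$ is constant for every splitting
$N:\Delta_m\to\Delta_n$ with $m\ge n_0$, then every $\Omega_n$ is constant.
\end{lemma}

\begin{proof}
The constants add under composition. They vanish for permutations,
because permutations have finite order. Fix $j\ge n_0$ and
$h,h'\in\Delta_j$. Let $c_m(h)$ be the constant for splitting one of $m$
letters in the proportions $h$, and put $\epsilon_m=c_m(h)-c_m(h')$.
Splitting one letter by $h$ and another by $h'$, in both orders, gives
$\epsilon_m=\epsilon_{m+j-1}$. Splitting the letters of $f\in\Delta_m$
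one at a time then gives
\[
\Omega_{mj}(f\otimes h)-\Omega_{mj}(f\otimes h')=m\epsilon_m .
\]
The map $h\mapsto f\otimes h$ is also a splitting, so the left side
equals $\Omega_j(h)-\Omega_j(h')$ for every $m$. Comparing $m$ with
$m+j-1$ shows that this difference is zero.
\end{proof}

\section*{Appendix C: Proofs}
\subsection*{Proof of Theorem~\ref{thm:rank}}
If $r$ is finite, the class of $R_P$ modulo constants is a sufficient
summary in $\R^r$. If no risk is constant, normalize this class to the
unit sphere. The image contains no antipodal pair, since otherwise some
mixture would have constant risk. Stereographic projection from an
omitted point gives a summary in $\R^{r-1}$.

For the lower bound, suppose there is a summary of dimension $k$ and
$r\ge k+2$. For a finite $\Theta\subset\A$ put
$\gamma(g)=(L(f,g))_{f\in\Theta}$. There are a set $\Theta$ and $k+3$
points whose images under $\gamma$ are affinely independent. This remains
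true if $\Theta$ is enlarged, or if each point moves within a small
neighborhood. Choose three distinct points in each neighborhood, let
$B^+$ be the set of all of them, and add $B^+$ to $\Theta$.

For distinct $a,b\in\Theta$, the equation $R_P(a)=R_P(b)$ fails at
$P=\delta_a$. So the posteriors on $\Theta$ whose risks are injective on
$\Theta$ are dense. For such a $P$, let $B$ contain the point of middle
risk from each triple. Then $\gamma(B)$ has affine dimension $k+2$, and
\[
I=[\min_BR_P,\max_BR_P]\subset(\min_{B^+}R_P,\max_{B^+}R_P).
\]

It is enough to find such a $P$ for which each level in $I$ is crossed by
two paths that are disjoint in $\A$. Indeed, finitely many pairs
$\sigma_1,\sigma_2$ then serve for all of $I$. The function
$L(\sigma_1(s),\cdot)$ separates $\sigma_1(s)$ from $\sigma_2(t)$. By
compactness of $[0,1]^2$, adding finitely many points to $\Theta$ makes
the images of $\gamma\sigma_1$ and $\gamma\sigma_2$ disjoint.
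Lemma~\ref{lem:rigid} then gives a contradiction.

If any two points lie on a simple closed curve, take such a curve through
the points of least and greatest risk in $B^+$. Its two arcs, slightly
shortened, are the required paths.

If $\A$ is an interval, choose $B^+$ strictly between two points $a<b$ of
$\A$, and add $a,b$ to $\Theta$. A level $c$ is crossed by two disjoint
paths whenever $R_P-c$ has strictly alternating signs at three points.

The hyperplane $R_P(a)=R_P(b)$ strictly separates $\delta_a$ from
$\delta_b$, so it meets the open simplex. For $x\in B^+$, the points
$\gamma(a),\gamma(b),\gamma(x)$ are not collinear, because each is the
strict minimizer of one coordinate. Hence some $P$ in the open simplex has
\[
R_P(a)=R_P(b)=c_0\notin R_P(B^+).
\]
Perturb $P$ slightly so that $R_P$ is injective on $\Theta$. Let $I_0$ be
the short closed interval between $R_P(a)$ and $R_P(b)$. Either sign of
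$R_P(a)-R_P(b)$ can be arranged.

For $c\in I\setminus I_0$, the signs alternate at $a$, a suitable point of
$B^+$, and $b$. If $I$ meets $I_0$, then before the perturbation $B^+$
had a point $x_+$ with risk above $c_0$ and a point $x_-$ with risk below
$c_0$. By reflection assume $x_+<x_-$, and arrange $R_P(a)<R_P(b)$. For
$c\in I_0$, the signs alternate at $a,x_+,x_-$ if $c>R_P(a)$, and at
$x_+,x_-,b$ if $c<R_P(b)$. This covers all of $I$. \qed

\subsection*{Proof of Theorem~\ref{thm:proj}}
Since $T(\delta_f)=f$, conditions (a) and (b) are equivalent. Clearly (d)
implies (b).

Assume (d), and suppose $T((1-t)\delta_f+tQ)=f$ with $t>0$. Then $R_Q$ is
$\kappa L(f,\cdot)$ plus a constant. If $\kappa\le0$, some mixture of $Q$
and $\delta_f$ has constant risk, contrary to (d). So $\kappa>0$ and
$T(Q)=f$. Thus (d) implies (c).

Assume (e). Homogeneity gives $\delta\phi[y;y]=\phi[y]$, so
$L(f,g)=\phi[\xi(f)]-\delta\phi[\xi(g);\xi(f)]$. Write
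$E_P[\xi(F)]=c\,\xi(x)$ with $c>0$. By linearity $R_P-cL(x,\cdot)$ is
constant. This gives (d) and the last assertion of the theorem.

From now on a \emph{risk} is any finite positive combination
$u=\sum_ia_iL(f_i,\cdot)$, and its \emph{support} is the set of the $f_i$
in a given representation. Under each of (b), (c) and (d), a risk has a
unique minimizer $T(u)$, as one sees by taking $\M=\A$. Give $\A$ the
weakest topology in which every $L(f,\cdot)$ is continuous. It is
Hausdorff, and $T$ is continuous in the weights. The \emph{path from $u$
to $w$} is $g_t=T((1-t)u+tw)$, $0\le t\le1$.

Assume (d). Fix $o\in\A$, and let $K$ consist of the functions $u-u(o)$
with $u$ a risk. This is a convex cone without $0$. By (d), the functions
$\xi(f)=L(f,\cdot)-L(f,o)$ represent each ray exactly once. The functional
$\phi[u]=-\min u$ is convex and homogeneous. For $u,w\in K$ with path $g_t$,
\[
-t(w-u)(g_0)\le\phi[u+t(w-u)]-\phi[u]\le-t(w-u)(g_t).
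\]
So $\delta\phi[u;z]=-z(T(u))$ is the required derivative, and
\[
\phi[\xi(f)]-\delta\phi[\xi(g);\xi(f)]=L(f,o)+L(f,g)-L(f,o)=L(f,g).
\]
This proves (e).

It remains to derive (d) from either (b) or (c). We first record four facts.
\begin{enumerate}
\item[(F1)] Let $m(u)$ be the minimum of $u$ on its support. If
$u(a)<m(u)$, then $u(a)-u(b)$ and $L(T(u),a)-L(T(u),b)$ have the same sign
for every $b$. To see this, apply \eqref{eq:proj} to the support together
with $a$ and $b$.
\item[(F2)] On the path from $u$ to $w$, if $s<t$ and $g_s\ne g_t$, then
$u(g_s)<u(g_t)$ and $w(g_s)>w(g_t)$. Indeed, the increment of
$(1-\tau)u+\tau w$ from $g_s$ to $g_t$ is affine in $\tau$, positive at
$s$ and negative at $t$.
\item[(F3)] Three distinct points of that path have noncollinear images
under $(u,w)$, since each uniquely minimizes a linear function of $(u,w)$.
\item[(F4)] A local minimizer $g$ of a risk $u$ equals $T(u)$. Otherwise
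the path from $L(g,\cdot)$ to $u$ has points other than $g$ arbitrarily
near $g$, and $u$ is smaller at these by (F2).
\end{enumerate}
Call $x$ \emph{inner} if it minimizes some risk whose support omits $x$.

\smallskip\noindent\textbf{1. If $x$ is inner, $L(x,\cdot)$ takes each
small positive value at least twice.}
Take a risk with minimizer $x$ whose support omits $x$ and is as small as
possible. Split it as $u+w$, where $w$ is a single term. Neither $T(u)$
nor $T(w)$ equals $x$, and the path from $u$ to $w$ has $g_{1/2}=x$. Each
small positive value of $L(x,\cdot)$ is therefore taken at points $g_s$
and $g_t$ with $s<\frac12<t$. They are distinct by (F2).

\smallskip\noindent\textbf{2. Paths leave an inner point at once.}
Let $x$ be inner, $T(u)=x$ and $T(w)\ne x$. Assume that (b) holds, or that
$x$ is outside the supports of $u$ and $w$. We claim that the path from
$u$ to $w$ has $g_t\ne x$ for all $t>0$.

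Suppose instead that $z=(1-t)u+tw$ has minimizer $x$. Take a point
$g\ne x$ of the path close to $x$. By Step 1 there is $g'\ne g$ with
$L(x,g')=L(x,g)$. By (b) or (F1), each of $u$ and $z$ takes equal values
at $g$ and $g'$. Then so does $w$, which contradicts the uniqueness of $g$
as a minimizer. This proves the claim.

In particular, for every risk $w$,
\begin{equation}\label{eq:leave}
x\text{ inner and }T(w)\ne x\quad\Longrightarrow\quad T(L(x,\cdot)+w)\ne x .
\end{equation}
Under (b) this follows from the claim, and under (c) from responsiveness.

\smallskip\noindent\textbf{3. The identity holds near an inner point.}
Let $x$ be inner and $T(u)=x$. We show that $u-u(x)=cL(x,\cdot)$ near $x$
for some $c>0$. This is trivial if the support is $\{x\}$. Otherwise,
removing the term at $x$ leaves the minimizer unchanged by
\eqref{eq:leave}, so assume that the support omits $x$. Then
$U=\{u<m(u)\}$ is an open neighborhood of $x$.

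Fix $y\ne x$ and put $v=L(x,\cdot)$ and $w=L(y,\cdot)$. For a probability
vector $p$, put $z_p=p_1u+p_2v+p_3w$. Then
\begin{equation}\label{eq:onedim}
T(z_p)\in U\ \text{ and }\ w(T(z_p))=w(T(z_{p'}))
\quad\Longrightarrow\quad T(z_p)=T(z_{p'}).
\end{equation}
Indeed, $u$ and $v$ compare these two points alike by (F1), and $w$ ties
them. So one of the two points minimizes both $z_p$ and $z_{p'}$.

Let $g_t$ be the path from $u$ to $w$. By Step 2 there is $t_1>0$ with
$g_t\in U\setminus\{x,y\}$ for $0<t\le t_1$. By (F2) and compactness, $w$
maps $\{g_t:t\le t_1\}$ homeomorphically onto a nondegenerate interval.
Let $\Gamma$ be this arc without its endpoints. It avoids the finite set
$Y$ formed by $x$, $y$ and the support of $u$.

Fix $g_t\in\Gamma$ and put $p_0=(1-t,0,t)$. Then
$z_{p_0}(g_t)<\min_Yz_{p_0}$. So there is a compact subarc
$X\subset\Gamma$, with $g_t$ in its interior, such that $z_p<m(z_p)$ on
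$X$ and $T(z_p)\in U$ for all $p$ near $p_0$. By (F1) and
\eqref{eq:onedim}, the single number $S(p)=w(T(z_p))$ determines how $z_p$
orders $X$.

The map $\gamma=(u,v,w)$ is injective on $X$. The function $z_{p_0}$ has a
strict minimum at $g_t$, so it crosses every level slightly above that
minimum twice, once on each side. By Lemma~\ref{lem:rigid} with $k=1$,
$\gamma$ maps every finite subset of a punctured neighborhood of $g_t$ in
$\Gamma$ into a plane. It therefore maps the whole neighborhood into a
plane. By (F3), $v$ is an affine function of $(u,w)$ there, and any subarc
determines the coefficients. They are thus constant along $\Gamma$. By
continuity at $x$,
\begin{equation}\label{eq:arc}
v=\lambda\,(u-u(x))+\mu\,(w(x)-w)\qquad\text{on }\Gamma .
\end{equation}

Let $g'_s$ be the path from $v$ to $w$. By \eqref{eq:leave} and (F2),
$w(g'_s)<w(x)$ for $s>0$. So for small $s>0$, \eqref{eq:onedim} gives
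$g'_s=g_t\in\Gamma$ for some $t=t(s)$, and $t(s)\to0$ as $s\to0$ by (F2).
Call this point $g$. Comparing it with $x$ in the two minimization
problems gives
\[
0<\frac{v(g)}{w(x)-w(g)}\le\frac{s}{1-s},\qquad
0<\frac{u(g)-u(x)}{w(x)-w(g)}\le\frac{t}{1-t}.
\]
Divide \eqref{eq:arc} by $w(x)-w(g)$ and let $s\to0$. This gives $\mu=0$,
and then $\lambda>0$.

Finally, let $a$ be any point with $u(x)<u(a)<u(g_{t_1})$. Then $u(a)=u(g)$
for some $g\in\Gamma$, and (F1) gives $v(a)=v(g)$. So $v=\lambda(u-u(x))$
on the neighborhood $\{u<u(g_{t_1})\}$ of $x$.

\smallskip\noindent\textbf{4. The identity extends to all of $\A$.}
Let $T(u)=x$ be inner, and choose $v=cL(x,\cdot)$ so that $e=u-v$ is
constant near $x$. Fix any $y\ne x$ and put $w=L(y,\cdot)$. Let $g_t$ now
be the path from $v$ to $w$, and let $t_y$ be the first time it reaches
$y$. For $t<t_y$ the point $g_t$ is inner, because it is either $x$ or
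outside $\{x,y\}$.

Let $E$ be the set of $t\in[0,t_y)$ such that $e$ is constant near $g_t$.
It is relatively open and contains $0$. For $t\in E$, (F4) shows that
$g_t$ also minimizes $(1-t)u+tw$. By continuity of $T$, the same holds at
any limit point $t<t_y$ of $E$. Apply Step 3 at $g_t$ to both
$(1-t)u+tw$ and $(1-t)v+tw$. On an open neighborhood $O$ of $g_t$, the
function $e$ is then $\kappa L(g_t,\cdot)$ plus a constant.

If $\kappa=0$, then $t\in E$. Otherwise take $s\in E$ with $g_s\in O$.
Then $L(g_t,\cdot)$ is constant near $g_s$, so $g_s=g_t$ by (F4), and again
$t\in E$. Thus $E=[0,t_y)$. It follows that $e(g_t)$ is constant, and
$e(y)=e(x)$. This proves \eqref{eq:ident} whenever $T(P)$ is inner.

\smallskip\noindent\textbf{5. All posteriors.}
Let $f\ne h$, $u=L(f,\cdot)$, $w=L(h,\cdot)$ and $z_t=(1-t)u+tw$. By (F2),
the path $g_t$ equals $f$ on an interval $[0,t_0]$, equals $h$ on an
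interval $[t_1,1]$, and is inner for $t_0<t<t_1$. In that range
\[
z_t-z_t(g_t)=c_tL(g_t,\cdot).
\]
Let $t\downarrow t_0$. By regularity $L(g_t,\cdot)\to u$ pointwise, and
evaluation at $h$ shows that $c_t$ converges. So $z_{t_0}$ is an affine
function of $u$. By (F3) this forces $t_0=0$, and likewise $t_1=1$.

Hence \eqref{eq:ident} holds for every two-point posterior. For a larger
support, replace two terms of the risk by one term and a constant, and use
induction. \qed

\subsection*{Proof of Theorem~\ref{thm:alpha}}
Each $D_\alpha$ is an $f$-divergence, so it satisfies data processing. Let
$g^*\in\Delta_n$ be proportional to $(E_P[F_i^\alpha])^{1/\alpha}$, or to
$\exp E_P[\ln F_i]$ if $\alpha=0$. Substitution shows that $R_P$ is a
positive multiple of $D_\alpha(g^*,\cdot)$ plus a constant. This gives the
projection property. We turn to the converse.

\smallskip\noindent\textbf{1. The cone of risks.}
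The stochastic map $g\mapsto(1-s)g+sf$ fixes $f$. So $L_n(f,\cdot)$ is
nondecreasing along segments leaving $f$, and $R_P$ is nondecreasing along
segments leaving $T(P)$. If $P_j\to P$ on a fixed finite set, then
eventually $R_{P_j}>R_{P_j}(T(P))$ on a given small sphere around $T(P)$.
This forces $T(P_j)$ inside the sphere. Thus $T$ is continuous and $L_n$
is regular.

Let $V$ be the span of the risks modulo constants, $K\subset V$ the cone of
risks, and $\xi(f)$ the class of $L_n(f,\cdot)$. Since $T$ is a sufficient
summary of dimension $n-1$, Theorem~\ref{thm:rank} gives $\dim V\le n$. By
Theorem~\ref{thm:proj}, $(c,f)\mapsto c\,\xi(f)$ is a continuous bijection
from $(0,\infty)\times\Delta_n$ onto $K$. By invariance of domain,
$\dim V=n$, the cone $K$ is open, and this map is a homeomorphism.

Let $\Pi$ be an idempotent stochastic map of $\Delta_n$ with fixed set $H$.
If $P(H)=1$, then $R_P(\Pi g)\le R_P(g)$, so $T(P)\in H$. Hence the cone
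$K_H$ over $\xi(H)$ is convex. By invariance of domain it is open in its
span, which has dimension $\dim H+1$. It is also closed in $K$. By
connectedness,
\begin{equation}\label{eq:flat}
K_H=K\cap\operatorname{span}K_H .
\end{equation}
This applies to $H=\{f_i=\rho f_j\}$ for any $\rho>0$, where $\Pi$ merges
the two letters and splits them again.

\smallskip\noindent\textbf{2. The coordinates are powers.}
Let $n\ge5$. Permutations $\pi$ preserve $L_n$, so they act linearly on $V$
with $\pi\xi(f)=\xi(\pi f)$. For a group $G$ of permutations, $K\cap V^G$
is the cone over the $G$-invariant distributions. So $\dim V^G$ is the
number of orbits of $G$, and the same holds for the dual space $V^*$.

Let $x_0$ span the fully invariant functionals. Choose $x_1\notin\R x_0$
invariant under the stabilizer of letter $1$, and let $x_1,\dots,x_n$ be
its images. After adding a multiple of $x_0$ to $x_1$, we have
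$\sum_{i\ge1}x_i=x_0$. The permutation representation is the sum of the
trivial and standard irreducible representations, and the map
$e_i\mapsto x_i$ annihilates neither. So $x_1,\dots,x_n$ is a basis of
$V^*$. We regard functionals as functions on $\Delta_n$ through $\xi$.

By \eqref{eq:flat}, the set $\{f_1=\rho f_2\}$ is the zero set of a
functional that is unique up to scale. Permutations of $3,\dots,n$ multiply
it by $\pm1$, so even permutations fix it. These act transitively on
$3,\dots,n$, so the functional is a combination of $x_0,x_1,x_2$. The
coefficient of $x_1$ is nonzero, because the set is not invariant under
exchanging letters $1$ and $3$. By symmetry there are functions $A,B$ with
\[
x_i=A(\rho)x_j+B(\rho)x_0\quad\Longleftrightarrow\quad f_i=\rho f_j
\qquad(i\ne j).
\]
They are continuous because $\xi$ is. Since $x_1=x_2$ where $f_1=f_2$, we
have $A(1)=1$.

The relations for $f_1=\rho f_2$ and $f_2=\rho'f_3$ define a subspace that
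meets the open cone $K$. The relation for $f_1=\rho\rho'f_3$ holds on that
intersection, so it is a linear combination of the other two. As
$x_0,\dots,x_3$ are independent,
\[
A(\rho\rho')=A(\rho)A(\rho'),\qquad B(\rho\rho')=B(\rho)+A(\rho)B(\rho').
\]
Thus $A(\rho)=\rho^\alpha$ for some $\alpha=\alpha_n$.

If $\alpha\ne0$, exchanging $\rho$ and $\rho'$ gives
$B(\rho)=\kappa(1-\rho^\alpha)$. Then $x_i-\kappa x_0=\omega(f)f_i^\alpha$
for a function $\omega$ independent of $i$. It is not identically zero,
since $x_1\ne x_2$. Summing over $i$ shows that $n\kappa\ne1$, so these
functionals span $V^*$. If $\alpha=0$, then $B(\rho)=\kappa\ln\rho$ and
$x_i-x_j=\kappa x_0\ln(f_i/f_j)$, with $\kappa\ne0$.

Let $E_n^\alpha$ be the span of the $f_i^\alpha$ if $\alpha\ne0$, and of $1$
and the $\ln(f_i/f_j)$ if $\alpha=0$. Differences of evaluations span
$V^*$, so we have shown that
\[
W_n:=\operatorname{span}\{L_n(\cdot,g)-L_n(\cdot,g'):g,g'\in\Delta_n\}
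=\omega_nE_n^{\alpha_n}.
\]
Here $\omega_n$ is continuous, and it never vanishes because $\xi(f)\ne0$.

\smallskip\noindent\textbf{3. The weights are constant.}
A splitting $N:\Delta_m\to\Delta_n$ has a stochastic left inverse, so
\begin{equation}\label{eq:inv}
L_n(Nf,Ng)=L_m(f,g).
\end{equation}
For $m\ge5$ this gives $W_m\subset W_n\circ N$. Comparing dimensions,
\[
E_m^{\alpha_m}=\theta E_m^{\alpha_n},\qquad\theta=(\omega_n\circ N)/\omega_m .
\]
The members of $E_m^\alpha$ that vanish on $\{f_1=f_2\}$ are the multiples
of $f_1^\alpha-f_2^\alpha$, or of $\ln(f_1/f_2)$ if $\alpha=0$. So $\theta$
is a ratio of two such functions and depends only on $(f_1,f_2)$. In the
same way it depends only on $(f_3,f_4)$. Since $m\ge5$, it is constant.
Comparing degrees of homogeneity gives $\alpha_m=\alpha_n=\alpha$.
Lemma~\ref{lem:split}, applied to $\ln|\omega_n|$, shows that $\omega_n$ is
constant. Hence $W_n=E_n^\alpha$.

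\smallskip\noindent\textbf{4. The dependence on the estimate.}
Put $\eta(t)=t^\alpha$, or $\eta(t)=\ln t$ if $\alpha=0$. Let $o$ be the
uniform distribution. By Step 3,
\[
L_n(f,g)=L_n(f,o)+\sum_ib_{n,i}(g)\,\eta(f_i)+a_n(g),
\]
where $a_n=0$ unless $\alpha=0$. The coefficients are unique, so they are
continuous and equivariant under permutations. By \eqref{eq:inv},
\begin{equation}\label{eq:coef}
\sum_{i(j)=i}r_j^\alpha\,b_{n,j}(Ng)-b_{m,i}(g)\quad\text{does not depend on }g .
\end{equation}
Use the splittings that leave letter $1$ alone. For fixed $t\in(0,1)$, the
functions $h\mapsto b_{n,1}(t,(1-t)h)$ on $\Delta_{n-1}$ satisfy
Lemma~\ref{lem:split}. So $b_{n,i}(g)$ depends only on $g_i$. By
\eqref{eq:coef} again, it equals $\beta(g_i)$ plus a constant, with one
continuous function $\beta$ for all $n\ge5$.

Splitting a letter into $j$ equal parts shows that
$j^{1-\alpha}\beta(t/j)-\beta(t)$ is constant. Hence
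\[
\beta(\rho t)-\beta(\rho t')=\rho^{1-\alpha}\,(\beta(t)-\beta(t'))
\]
whenever the arguments lie in $(0,1)$, first for rational $\rho$ and then
for all $\rho$ by continuity. The distributional derivative of $\beta$ is
therefore homogeneous of degree $-\alpha$. Up to a constant, $\beta$ is a
multiple of $t^{1-\alpha}$, or of $\ln t$ if $\alpha=1$.

Consequently there is $c$ such that, for every $n\ge5$, $L_n-cD_\alpha$ is
a function of $f$ plus a function of $g$. It vanishes on the diagonal, so it
equals $\Omega_n(g)-\Omega_n(f)$ for some $\Omega_n$. Both $L_n$ and
$D_\alpha$ satisfy \eqref{eq:inv}, so Lemma~\ref{lem:split} shows that
$\Omega_n$ is constant. Thus $L_n=cD_\alpha$ for $n\ge5$, and for smaller
$n$ by \eqref{eq:inv}. Positivity of the loss gives $c>0$. \qed

\end{document}
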